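# The Area Under the ROC Curve Controls the Generalization of the Whole Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalization bound for the area under the ROC curve (AUC) compares two areas, and two curves can enclose the same area while lying far apart. We ask whether a class of ranking functions can exploit this cancellation, overfitting the ROC curve without overfitting its area. We show that it cannot. Take any function class, any distribution, and a training sequence with $m$ positive and $n$ negative examples. The largest area by which an empirical ROC curve rises above its true curve exceeds the largest overestimate of the AUC by at most $\sqrt{\pi/8}\,(m^{-1/2}+n^{-1/2})$ in expectation. This comparison has no multiplicative constant and no complexity term, and it remains valid under arbitrary penalties. Every uniform convergence bound for the AUC is therefore also a bound for the ROC curve. We also show that the area by which a training curve falls below its true curve is at most the function's suboptimality in training AUC, up to a remainder of the same order. The proofs rest on a rearrangement theorem for random samples, which we derive using exterior algebra.

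**Keywords:** Bipartite Ranking, ROC Curve, Uniform Convergence, Contraction, Coupling, Exterior Algebra.

## 1. Introduction

In bipartite ranking, a learner receives positive and negative examples from an instance space $\mathcal X$ and selects a function $f:\mathcal X\to\mathbb R$ that should give higher scores to positive instances. The ROC curve of $f$ records the true positive rate available at each false positive rate. Learning algorithms and their analyses usually work with the area under this curve. A deployed system, however, often uses only part of the curve, and that part may be chosen after the data have been seen.

### 1.1 Generalization of the Area

Agarwal et al. (2005) compared the empirical AUC $\hat A(f;S)$ on a training sequence $S$ with its expected value $A(f)$. They bounded the deviation uniformly over a class $\mathcal F$ in terms of the bipartite rank-shatter coefficients of $\mathcal F$. Bounds using other complexity measures were given by Freund et al. (2003), Usunier et al. (2005) and Clémençon et al. (2008).

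Write $R_f$ for the true ROC curve of $f$ and $R_f^S$ for its empirical curve. All of these results concern the signed integral

$$\hat A(f;S)-A(f)=\int_0^1\big(R_f^S(t)-R_f(t)\big)\,dt ,$$

in which an overestimate on one part of the curve can cancel an underestimate on another. Table 1 shows that the cancellation can be complete.

**Table 1:** Limiting true positive rates of a learned function constructed in Section 4.4. Its AUC is estimated correctly, although its curve is off by $1/2$ throughout.

| | $0\le t<1/2$ | $1/2\le t<1$ | Area |
|---|---|---|---|
| True curve | $0$ | $1$ | $1/2$ |
| Training curve | $1/2$ | $1/2$ | $1/2$ |

### 1.2 Generalization of the Curve

The curve has accordingly been analyzed separately. For a fixed function, its asymptotics were given by Hsieh and Turnbull (1996). Uniform bounds are known for the partial AUC (Narasimhan and Agarwal, 2017), for points on the curve (Vogel et al., 2021), and for linear rank statistics (Clémençon et al., 2021). These results start from a VC-type assumption on $\mathcal F$, and the last two also impose regularity on the score distributions.

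We ask whether a bound on the area is already enough. Let $(u)_+=\max(u,0)$. For a given class and a given distribution, how much larger can

$$\sup_{f\in\mathcal F}\int_0^1\big(R_f^S-R_f\big)_+\qquad\text{be than}\qquad\sup_{f\in\mathcal F}\int_0^1\big(R_f^S-R_f\big)\ ?$$

We prove that the two differ by $O(m^{-1/2}+n^{-1/2})$, however rich the class is. Thus, if some function overfits one part of its curve and hides this elsewhere, then with high probability some function in the class shows essentially the same overfit in its AUC. No closure property of $\mathcal F$ is assumed.

The closest earlier result we know is the uniform contraction inequality of Chu and Raginsky (2023). It leads to comparisons that hold up to an unspecified constant factor. Having the factor equal to one lets us subtract two suprema that may each be of order one, which yields a bound for learned functions with no complexity term.

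Section 2 defines the quantities to be compared. Section 3 proves the rearrangement theorem that is our main tool. Section 4 gives the uniform convergence result, its consequences, a comparison with contraction inequalities, and examples showing tightness. Section 5 lists open questions.

## 2. ROC Curves and Their Deviations

Fix $m,n\ge1$. A *training sequence* $S$ consists of $m$ instances drawn from the positive distribution $\mathcal D_{+1}$ and $n$ drawn from the negative distribution $\mathcal D_{-1}$, all independently. This is the model of Agarwal et al. (2005), conditioned on the labels. To avoid questions of measurability, we take $\mathcal F$ to be a nonempty countable class of measurable functions with a fixed enumeration, and all selection rules and events to be measurable. Integrals without limits are over $[0,1]$. We write $[k]=\{1,\dots,k\}$ and

$$\gamma=\sqrt{\frac{\pi}{8}}\left(\frac1{\sqrt m}+\frac1{\sqrt n}\right).$$

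A *score pair* is a pair $\mathbf p=(\mu,\nu)$ of probability distributions on $\mathbb R$, describing positive and negative scores respectively. Put $\bar\mu(\theta)=\mu((\theta,\infty))$. We write $(\mu,\nu)\preceq(\mu',\nu')$ if $\bar\mu\le\bar\mu'$ and $\bar\nu\ge\bar\nu'$ everywhere.

**Definition 1 (ROC curve)** *For $\theta\in[-\infty,\infty]$ and $\xi\in[0,1]$, let $\mu[\theta,\xi]=\bar\mu(\theta)+\xi\mu(\{\theta\})$. The* ROC curve *of $\mathbf p=(\mu,\nu)$ is*

$$R_{\mathbf p}(t)=\sup\big\{\mu[\theta,\xi]\ :\ \nu[\theta,\xi]\le t\big\},\qquad t\ge0 .$$

This is the usual curve, with ties broken at random. It is nondecreasing and equals $1$ for $t\ge1$.

Let $\mathbf p_f=(\mu_f,\nu_f)$ be the distributions of $f(X)$ under $\mathcal D_{+1}$ and $\mathcal D_{-1}$, and let $\mathbf p_f^S=(\mu_f^S,\nu_f^S)$ be their empirical versions. Their curves are $R_f$ and $R_f^S$. We use two standard facts. First, $\int R_f=A(f)$ and $\int R_f^S=\hat A(f;S)$, where tied pairs count one half. Second, negating all scores replaces a curve $R(t)$ by $1-R(1-t)$ for almost every $t\in[0,1]$.

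**Lemma 2** *Let $\mathbf p=(\mu,\nu)$ and $\mathbf p'=(\mu',\nu')$ satisfy $\bar\mu\le\bar\mu'+a$ and $\bar\nu'\le\bar\nu+b$, where $a,b\ge0$. Then*

$$R_{\mathbf p}(t)\le R_{\mathbf p'}(t+b)+a\quad\text{for all }t\ge0,\qquad\int(R_{\mathbf p}-R_{\mathbf p'})_+\le a+b .$$

*In particular, $\mathbf p\preceq\mathbf p'$ implies $R_{\mathbf p}\le R_{\mathbf p'}$.*

**Proof** For finite $\theta$ we have $\mu[\theta,\xi]=(1-\xi)\bar\mu(\theta)+\xi\bar\mu(\theta-)$, so both hypotheses extend to all pairs $(\theta,\xi)$. The first claim now follows from Definition 1. Since $R_{\mathbf p'}$ is nondecreasing with values in $[0,1]$,

$$\int(R_{\mathbf p}-R_{\mathbf p'})_+\le a+\int\big(R_{\mathbf p'}(t+b)-R_{\mathbf p'}(t)\big)\,dt\le a+b .\qquad\blacksquare$$

We allow a weight on the false positive rates, as in the partial AUC, and a penalty on the functions, as in structural risk minimization.

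**Definition 3 (Uniform deviations)** *Let $w:[0,1]\to[0,1]$ be measurable and let $c:\mathcal F\to\mathbb R$ be bounded below. Define*

$$\Delta^+(S)=\sup_{f\in\mathcal F}\left\{\int w\,(R_f^S-R_f)-c(f)\right\},\qquad W^+(S)=\sup_{f\in\mathcal F}\left\{\int w\,(R_f^S-R_f)_+-c(f)\right\}.$$

*Define $\Delta^-$ and $W^-$ in the same way with $R_f-R_f^S$ in place of $R_f^S-R_f$. The* plain case *is $w\equiv1$, $c\equiv0$. The two-sided deviations are*

$$\Delta(S)=\sup_{f\in\mathcal F}\big|\hat A(f;S)-A(f)\big|,\qquad W(S)=\sup_{f\in\mathcal F}\int\big|R_f^S-R_f\big| .$$

## 3. Rearrangement of Training Sequences

Suppose that an arbitrary rule selects $f_S$ from $S$. We shall construct a second training sequence $S'$, dependent on $S$ but with the same distribution. On $S'$, the curve of $f_S$ will be at least as high as it was on $S$, and also nearly as high as the true curve. The construction therefore keeps the overestimates and removes the underestimates.

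### 3.1 Quantile Samples

To make "nearly as high" precise, we generate scores for all functions from one set of uniform variables.

**Definition 4 (Quantile sample)** *Let $Q=(U_1,\dots,U_m;V_1,\dots,V_n)$ consist of independent uniform variables on $(0,1)$, with the order inside each of the two groups ignored. For a ranking function $f$, define $\mathbf p_f^Q=(\mu_f^Q,\nu_f^Q)$ by*

$$\bar\mu_f^Q(\theta)=\frac1m\big|\{i:U_i<\bar\mu_f(\theta)\}\big|,\qquad\bar\nu_f^Q(\theta)=\frac1n\big|\{j:V_j<\bar\nu_f(\theta)\}\big| .$$

*Let $R_f^Q$ be its ROC curve, and set*

$$C^+=\mathbf E\sup_{f\in\mathcal F}\int(R_f^Q-R_f)_+,\qquad C^-=\mathbf E\sup_{f\in\mathcal F}\int(R_f-R_f^Q)_+ .$$

This is the quantile transform, so for each fixed $f$ the curve $R_f^Q$ has the distribution of $R_f^S$. The numbers $C^\pm$ depend only on the set of pairs $\{\mathbf p_f:f\in\mathcal F\}$, and they are small for every class.

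**Lemma 5** *There are nonnegative functions $D,D'$ of $Q$ such that $\bar\mu_f\le\bar\mu_f^Q+D$ and $\bar\nu_f^Q\le\bar\nu_f+D'$ for every $f$, and such that for all $a,b\ge0$,*

$$\mathbf P\{D>a\}\le e^{-2ma^2},\qquad\mathbf P\{D'>b\}\le e^{-2nb^2}.$$

*Moreover, $\mathbf ED\le\sqrt{\pi/(8m)}$ and $C^\pm\le\gamma$.*

**Proof** Take

$$D=\sup_{p\in[0,1]}\Big(p-\tfrac1m|\{i:U_i<p\}|\Big),\qquad D'=\sup_{p\in[0,1]}\Big(\tfrac1n|\{j:V_j<p\}|-p\Big).$$

The tail bounds are the one-sided Dvoretzky–Kiefer–Wolfowitz inequality of Massart (1990), which holds for all $a,b\ge0$ by Reeve (2024, Corollary 2). Integrating them gives $\mathbf ED\le\sqrt{\pi/(8m)}$ and $\mathbf ED'\le\sqrt{\pi/(8n)}$. By Lemma 2, $C^-\le\mathbf E\{D+D'\}\le\gamma$. Using the two opposite one-sided suprema gives $C^+\le\gamma$. ■

### 3.2 A Combinatorial Rearrangement Theorem

Fix $K>\max(m,n)$. For sets $I=\{i_1<\dots<i_s\}$ and $I'=\{i'_1<\dots<i'_s\}$ in $[K]$, write $I\le I'$ if $i_r\le i'_r$ for all $r$. This is the order of Gale (1968). It is equivalent to each of the following conditions:

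- $|I\cap[k]|\ge|I'\cap[k]|$ for every $k$;
- some bijection from $I$ to $I'$ sends each element to one that is at least as large.

Let $\Omega$ be the set of pairs $\omega=(I,J)$ of subsets of $[K]$ with $|I|=m$ and $|J|=n$, ordered componentwise. An *ordering* is a pair $\boldsymbol\pi=(\pi,\pi')$ of permutations of $[K]$, and it acts by $\boldsymbol\pi\omega=(\pi(I),\pi'(J))$. In our application, $\omega$ selects a training sequence from a pool, and $\boldsymbol\pi\omega$ lists the ranks of its members, with rank $1$ the most favorable.

**Theorem 6** *Let an arbitrary ordering $\boldsymbol\pi_\omega$ be given for each $\omega\in\Omega$.*

1. *There are permutations $\tau,\kappa$ of $\Omega$ such that for every $\omega$,*
$$\boldsymbol\pi_\omega\tau(\omega)\le\boldsymbol\pi_\omega\omega\qquad\text{and}\qquad\boldsymbol\pi_\omega\tau(\omega)\le\kappa(\omega).$$
2. *There is a permutation $\sigma$ of $\Omega$ such that $\boldsymbol\pi_\omega\sigma(\omega)\le\omega$ for every $\omega$.*

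Part 1 says that the selections can be traded so that none becomes worse under its own ordering, while the resulting ranks are at least as good as uniformly random ones. For trades of single items, this follows from the top trading cycles procedure (Shapley and Scarf, 1974). For sets, we use bases in general position in an exterior power. This method goes back to Lovász (1977) and underlies algebraic shifting (Kalai, 2002), and Part 2 is a standard argument of that kind.

**Proof** Let $e_1,\dots,e_K$ be the standard basis of $\mathbb R^K$, and let $g_l=\sum_i e_i/(i+l)$ for $l\in[K]$. Every square submatrix of the Cauchy matrix $[1/(i+l)]$ is nonsingular. In particular, the $g_l$ form a basis.

For a permutation $\pi$ of $[K]$, put

$$E_k=\operatorname{span}\{e_i:\pi(i)\le k\},\qquad G_k=\operatorname{span}\{g_l:l\ge k\}.$$

A vector in $E_k\cap G_{k+1}$ is a combination of $K-k$ of the $g_l$ that vanishes in $K-k$ coordinates. Hence $E_k\cap G_{k+1}=\{0\}$ for $0\le k\le K$.

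For $k\in[K]$ we have $\dim E_k+\dim G_k=K+1$, so we can choose a nonzero vector $b_k^\pi\in E_k\cap G_k$. By the preceding paragraph it lies in neither $E_{k-1}$ nor $G_{k+1}$. Thus $b_1^\pi,\dots,b_k^\pi$ is a basis of $E_k$, and $g_k$ has a nonzero coefficient in $b_k^\pi$.

Consider the space $H=\bigwedge^m\mathbb R^K\otimes\bigwedge^n\mathbb R^K$, which has dimension $|\Omega|$. For $\lambda=(I,J)\in\Omega$, define

$$e_\lambda=\bigwedge_{i\in I}e_i\otimes\bigwedge_{j\in J}e_j,\qquad g_\lambda=\bigwedge_{i\in I}g_i\otimes\bigwedge_{j\in J}g_j,\qquad b_\lambda^{\boldsymbol\pi}=\bigwedge_{i\in I}b_i^\pi\otimes\bigwedge_{j\in J}b_j^{\pi'} .$$

Both $(e_\lambda)$ and $(g_\lambda)$ are bases of $H$. Expand the wedge products multilinearly. Terms with a repeated factor vanish, so the bijection form of the Gale order gives

$$e_\omega\in\operatorname{span}\{b_\lambda^{\boldsymbol\pi}:\lambda\le\boldsymbol\pi\omega\},\tag{1}$$

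$$b_\lambda^{\boldsymbol\pi}\in\operatorname{span}\{e_\omega:\boldsymbol\pi\omega\le\lambda\},\tag{2}$$

$$b_\lambda^{\boldsymbol\pi}\in\operatorname{span}\{g_{\lambda'}:\lambda'\ge\lambda\}.\tag{3}$$

In (3), the coefficient of $g_\lambda$ is nonzero. Indeed, raising any index increases the sum of the indices, so the only contributing term takes $g_k$ from each factor $b_k$.

We also use the following fact. If $(y_\omega)$ and $(z_\omega)$ are two bases of $H$, then there is a permutation $\alpha$ of $\Omega$ such that $z_{\alpha(\omega)}$ has a nonzero coefficient in $y_\omega$ for every $\omega$. To find it, take a nonzero term in the Leibniz expansion of the change-of-basis determinant.

*Part 1.* Expand each $e_\omega$ by (1), using its own ordering $\boldsymbol\pi_\omega$. The determinant of $(e_\omega)_{\omega\in\Omega}$ is nonzero and is multilinear in these vectors. We can therefore choose $\lambda(\omega)\le\boldsymbol\pi_\omega\omega$ for each $\omega$ so that the vectors

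$$y_\omega=b^{\boldsymbol\pi_\omega}_{\lambda(\omega)}$$

form a basis. Comparing this basis with $(e_\omega)$ and using (2) gives a permutation $\tau$ with $\boldsymbol\pi_\omega\tau(\omega)\le\lambda(\omega)$. Comparing it with $(g_\omega)$ and using (3) gives a permutation $\kappa$ with $\lambda(\omega)\le\kappa(\omega)$. Both claims follow by transitivity.

*Part 2.* By (3), the vectors $b_\omega^{\boldsymbol\pi_\omega}$ are triangular with respect to $(g_\omega)$, with nonzero diagonal. They therefore form a basis. Comparing it with $(e_\omega)$ and using (2) gives $\sigma$. ■

### 3.3 Coupling of Training Sequences

A permutation of $\Omega$ preserves the uniform distribution. Applying Theorem 6 to a large random pool therefore gives the following result, which is proved in Appendix A.

**Theorem 7** *Let $\eta>0$.*

1. *For any rule $S\mapsto f_S\in\mathcal F$, there is a joint distribution of two training sequences $S,S'$ and a quantile sample $Q$ such that, with probability at least $1-\eta$, the function $f=f_S$ satisfies*
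$$\mathbf p_f^S\preceq\mathbf p_f^{S'}\qquad\text{and}\qquad\mathbf p_f^Q\preceq\mathbf p_f^{S'} .$$
2. *For any rule $Q\mapsto f_Q\in\mathcal F$, there is a joint distribution of a quantile sample $Q$ and a training sequence $S$ such that, with probability at least $1-\eta$, the function $f=f_Q$ satisfies $\mathbf p_f^Q\preceq\mathbf p_f^S$.*

## 4. Uniform Convergence Bound for the ROC Curve

We can now answer the question of Section 1.2.

**Theorem 8** *For every class $\mathcal F$, all distributions $\mathcal D_{+1},\mathcal D_{-1}$, and every weight and penalty as in Definition 3,*

$$\mathbf E\Delta^+\ \le\ \mathbf EW^+\ \le\ \mathbf E\Delta^++C^-\ \le\ \mathbf E\Delta^++\gamma .$$

*Furthermore, for every $\epsilon>0$,*

$$\mathbf P\big\{W^+(S)\ge\Delta^+(S)+\gamma+\epsilon\big\}\le e^{-mn\epsilon^2/(2(m+n))} .$$

*The same statements hold with the superscripts $+$ and $-$ exchanged.*

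**Proof** The first inequality holds for every $S$, and the third is Lemma 5. For the second, fix $\eta>0$ and let $f_S$ be the first function that comes within $\eta$ of the supremum defining $W^+(S)$. Take the coupling of Theorem 7 (Part 1), let $B$ be the event on which its conclusion fails, and write $f=f_S$.

Outside $B$, Lemma 2 gives $R_f^{S'}\ge\max(R_f^S,R_f^Q)$. Consequently,

$$\begin{aligned}(R_f^S-R_f)_+&\le(R_f^{S'}-R_f)_+\\&=(R_f^{S'}-R_f)+(R_f-R_f^{S'})_+\\&\le(R_f^{S'}-R_f)+(R_f-R_f^Q)_+ .\end{aligned}\tag{4}$$

On $B$, the first expression in (4) exceeds the last by at most $\max(R_f^S,R_f)-R_f^{S'}\le1$. Multiply by $w$, integrate, and subtract $c(f)$ to get

$$W^+(S)-\eta\le\Delta^+(S')+\sup_{h\in\mathcal F}\int(R_h-R_h^Q)_++\mathbf I_B .$$

Since $S'$ is distributed as $S$, taking expectations gives $\mathbf EW^+\le\mathbf E\Delta^++C^-+2\eta$. Now let $\eta\to0$.

For the tail bound, suppose that $S$ and $\tilde S$ differ in one positive instance. Lemma 2 gives $\int(R_f^S-R_f^{\tilde S})_+\le1/m$ for every $f$, and likewise with $S$ and $\tilde S$ exchanged. Each of $W^+$ and $\Delta^+$ therefore changes by at most $1/m$. Changing a negative instance changes each by at most $1/n$.

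McDiarmid's (1989) inequality states that a function of independent variables with bounded differences $d_k$ exceeds its mean by $\epsilon$ or more with probability at most $\exp(-2\epsilon^2/\sum_kd_k^2)$. Apply it to $W^+-\Delta^+$, whose mean is at most $\gamma$, with $\sum_kd_k^2=4/m+4/n$.

Finally, to exchange the superscripts, apply the result to $\{-f:f\in\mathcal F\}$ with weight $w(1-t)$ and the same penalties. Almost surely, the quantile scores of $-f$ at $(U,V)$ are the negatives of those of $f$ at $(1-U,1-V)$. Negation thus exchanges $C^+$ and $C^-$ as well. ■

To state the result at a given confidence level, define for $0<\delta<1$

$$\epsilon(\delta)=\gamma+\sqrt{\frac{2(m+n)\ln(1/\delta)}{mn}} .$$

**Corollary 9** *Let $\beta:\mathcal F\to[0,\infty)$. Suppose that, with probability at least $1-\delta'$, every $f\in\mathcal F$ satisfies $\hat A(f;S)-A(f)\le\beta(f)$. Then, with probability at least $1-\delta'-\delta$, every $f\in\mathcal F$ satisfies*

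$$\int(R_f^S-R_f)_+\le\beta(f)+\epsilon(\delta),$$

*and, for all $t\in[0,1]$ and $b>0$,*

$$R_f(t+b)\ge R_f^S(t)-\frac{\beta(f)+\epsilon(\delta)}{b} .$$

**Proof** Use Theorem 8 with $w\equiv1$ and $c=\beta$. The hypothesis says that $\Delta^+\le0$ with probability at least $1-\delta'$, which gives the first claim. The second is trivial if $t+b\ge1$. Otherwise, monotonicity gives $R_f^S-R_f\ge R_f^S(t)-R_f(t+b)$ throughout $[t,t+b]$, and we integrate over that interval. ■

For example, Corollary 18 of Agarwal et al. (2005) establishes the hypothesis for

$$\beta=\sqrt{\frac{8(m+n)\big(\ln r(\mathcal F,2m,2n)+\ln(4/\delta')\big)}{mn}},$$

where $r$ is the bipartite rank-shatter coefficient. Corollary 9 uses nothing about how $\beta$ was obtained. It applies equally to bounds that vary with $f$ and to bounds that hold only for the distribution at hand.

The total area between the two curves is determined within a factor of four.

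**Corollary 10** *For every class and all distributions,*

$$\max\{\mathbf E\Delta,\ C^+,\ C^-\}\ \le\ \mathbf EW\ \le\ 2\,\mathbf E\Delta+C^++C^- .$$

*In particular, as $\min(m,n)\to\infty$, we have $\mathbf EW\to0$ if and only if $\mathbf E\Delta\to0$.*

**Proof** In the plain case, $W\le W^++W^-$ and $\Delta^\pm\le\Delta\le W$. This gives the upper bound, by Theorem 8, and also $\mathbf E\Delta\le\mathbf EW$.

Next let $f_Q$ be the first function within $\eta$ of the supremum in the definition of $C^+$. By Theorem 7 (Part 2) and Lemma 2, we can arrange that $R^S_{f_Q}\ge R^Q_{f_Q}$ with probability at least $1-\eta$. Hence $C^+\le\mathbf EW+2\eta$ for every $\eta>0$. Negating the class gives $C^-\le\mathbf EW$. The last claim follows from $C^\pm\le\gamma$. ■

### 4.1 Bound for Learned Ranking Functions

Table 1 shows that cancellation can occur for an individual learned function. It turns out that this requires the learner to give up training AUC. For a penalty $c$ that is bounded below, define the *optimization gap*

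$$\operatorname{gap}(f;S)=\sup_{h\in\mathcal F}\big\{\hat A(h;S)-c(h)\big\}-\big\{\hat A(f;S)-c(f)\big\}.$$

**Theorem 11** *With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$\int(R_f-R_f^S)_+\le\operatorname{gap}(f;S)+\epsilon(\delta),$$

*and hence*

$$\int\big|R_f^S-R_f\big|\le\hat A(f;S)-A(f)+2\operatorname{gap}(f;S)+2\epsilon(\delta).$$

**Proof** Apply Theorem 8 with $w\equiv1$ and the penalty $c(f)-A(f)$. Since $(u)_+=u+(-u)_+$, the two deviations become

$$\Delta^+=\sup_f\big\{\hat A(f;S)-c(f)\big\},\qquad W^+=\sup_f\Big\{\hat A(f;S)-c(f)+\int(R_f-R_f^S)_+\Big\}.$$

The inequality $W^+\le\Delta^++\epsilon(\delta)$ is exactly the first claim. The second follows from $|u|=u+2(-u)_+$. ■

Thus, for a maximizer of penalized AUC, the single number $\hat A(f;S)-A(f)$ equals the area between the training and true curves to within $2\epsilon(\delta)$. This holds even for classes in which uniform convergence fails.

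### 4.2 Bound for General Monotone Criteria

The coupling compares curves pointwise, so it also applies to criteria that are neither integrals nor continuous. For $a,b\ge0$, define

$$L_f(t)=\big(R_f(t-b)-a\big)_+\ \text{ for }t\ge b,\qquad L_f(t)=0\ \text{ for }t<b .$$

For one fixed $f$, Lemmas 2 and 5 give $R_f^S\ge L_f$ except with probability $e^{-2ma^2}+e^{-2nb^2}$. In a rich class, the probability that this holds for all $f$ at once can be close to zero. Nevertheless, for events that favor high curves, we may raise every curve to its band and pay the failure probability only once.

**Theorem 12** *For each $f\in\mathcal F$, let $\mathcal U_f$ be a set of functions from $[0,1]$ to $[0,1]$ that is closed under pointwise increase. Then*

$$\mathbf P\big\{\exists f:\max(R_f^S,L_f)\in\mathcal U_f\big\}\le\mathbf P\big\{\exists f:R_f^S\in\mathcal U_f\big\}+e^{-2ma^2}+e^{-2nb^2}.$$

**Proof** Let $f_S$ be the first function witnessing the event on the left, or the first function of $\mathcal F$ if there is none. Apply Theorem 7 (Part 1). If its conclusion holds, $D\le a$ and $D'\le b$, then Lemmas 2 and 5 give

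$$R_{f_S}^{S'}\ge\max(R_{f_S}^S,R_{f_S}^Q)\ge\max(R_{f_S}^S,L_{f_S}).$$

In that case, the event on the left for $S$ implies the event on the right for $S'$. The remaining cases have probability at most $\eta+e^{-2ma^2}+e^{-2nb^2}$. Let $\eta\to0$. ■

### 4.3 Comparison with Contraction Inequalities

The contraction principle (Ledoux and Talagrand, 1991) bounds the Rademacher complexity of $\phi\circ\mathcal G$ by that of $\mathcal G$, for one fixed $1$-Lipschitz function $\phi$. The area between two curves corresponds to a supremum over all such $\phi$. For bounded classes, Golowich et al. (2018) controlled this supremum at the cost of a factor $\log^{3/2}m$ and an additive $O(m^{-1/2})$. Chu and Raginsky (2023, Proposition 2) replaced the logarithm by an unspecified constant, using the theorem of Bednorz and Latała (2014).

After symmetrization, their inequality can be applied to the row and column averages of the bipartite rank matrix. This route leads to a bound of the form $\mathbf EW\le C(\mathbf E\Delta+\gamma)$. We have not seen that consequence stated, but regard it as the benchmark for Corollary 10. A bound of that form says nothing about $W^+-\Delta^+$ at the scale $\gamma$, so it gives neither Theorem 8 nor Theorem 11.

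Our argument also gives a uniform contraction inequality with constant one, directly for the unsymmetrized empirical process.

**Theorem 13** *Let $\mathcal G$ be a nonempty countable class of measurable functions with values in $[0,1]$. Let $P_m$ be the empirical measure of $m$ independent draws from $P$, and let $\Phi$ be the set of nondecreasing $1$-Lipschitz functions on $[0,1]$. Then*

$$\mathbf E\sup_{g\in\mathcal G,\ \phi\in\Phi}(P_m-P)(\phi\circ g)\ \le\ \mathbf E\sup_{g\in\mathcal G}(P_m-P)g+\sqrt{\frac{\pi}{8m}} .$$

**Proof** Take $\mathcal D_{+1}=P$, with any $\mathcal D_{-1}$ and $n=1$. Writing $\phi$ as the integral of its derivative gives

$$(P_m-P)g=\int(\bar\mu_g^S-\bar\mu_g),\qquad\sup_{\phi\in\Phi}(P_m-P)(\phi\circ g)=\int(\bar\mu_g^S-\bar\mu_g)_+ .$$

Select $g=g_S$ within $\eta$ of the supremum of the last integral, and apply Theorem 7 (Part 1). As in (4), with probability at least $1-\eta$,

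$$(\bar\mu_g^S-\bar\mu_g)_+\le(\bar\mu_g^{S'}-\bar\mu_g)+(\bar\mu_g-\bar\mu_g^Q)_+\le(\bar\mu_g^{S'}-\bar\mu_g)+D .$$

Otherwise the first expression exceeds the last by at most one. Integrate, take expectations, use Lemma 5, and let $\eta\to0$. ■

### 4.4 Tightness of the Bounds

*The remainder.* Let $\mathcal F=\{f\}$, in the plain case. Since $\hat A(f;S)$ is unbiased, $\mathbf E\Delta^+=0$ and $\mathbf EW^+=C^+=C^-$. The inequality $\mathbf EW^+\le\mathbf E\Delta^++C^-$ is then an equality.

Suppose further that all negative scores are $0$ and that positive scores are $\pm1$ with equal probability. On $[0,1)$ we have $R_f=1/2$ and $R_f^S=\hat p$, where $m\hat p$ is binomial with parameters $m$ and $1/2$. Hence

$$\mathbf EW^+-\mathbf E\Delta^+=\mathbf E(\hat p-\tfrac12)_+\sim\frac1{\sqrt{8\pi m}} .$$

Exchanging the roles of the two labels gives the same with $n$. So $\gamma$ is asymptotically within a factor $2\pi$ of the best distribution-free remainder.

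*The factor two and the optimization gap.* Let $\mathcal D_{+1}$ be uniform on $\mathcal X_1\cup\mathcal X_2$, where these are disjoint sets of $m^2$ points each. Let $\mathcal D_{-1}$ be uniform on two further points, which every function scores $1$ and $3$ respectively. Let $\mathcal F$ consist of the functions that give positive points the score $2$, with at most $m$ exceptions. An exception in $\mathcal X_1$ has score $4$, and an exception in $\mathcal X_2$ has score $0$.

Let $p_f$ and $p'_f$ be the fractions of training positives with scores $4$ and $0$, and let $q$ be the fraction of training negatives with score $3$. Then $R_f^S$ equals $p_f$ on $[0,q)$ and $1-p'_f$ on $[q,1)$. The true curve is within $1/(2m)$ of the first row of Table 1. Therefore, up to an error of at most $|q-\frac12|+\frac1{2m}$,

$$\hat A(f;S)-A(f)=\frac{p_f-p'_f}2,\qquad\int|R_f^S-R_f|=\frac{p_f+p'_f}2 .$$

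The largest possible values of $p_f$ and $p'_f$ are the fractions of training positives in $\mathcal X_1$ and $\mathcal X_2$. They can be attained together, or each with the other equal to zero. As $m,n\to\infty$, both fractions and $q$ tend to $1/2$ in probability, so

$$\mathbf E\Delta\to\tfrac14,\qquad\mathbf EW\to\tfrac12 .$$

The factor $2$ in Corollary 10 therefore cannot be reduced.

The learner that makes every training positive an exception produces Table 1. With $c\equiv0$, its optimization gap and its area $\int(R_f-R_f^S)_+$ both tend to $1/4$. The coefficient of the gap in Theorem 11 is thus also optimal.

## 5. Conclusion and Open Questions

Although the AUC is a signed summary of the ROC curve, its uniform deviation over a class loses almost nothing to cancellation. Up to a remainder of order $m^{-1/2}+n^{-1/2}$, a class overestimates its ROC curves, measured in area, by exactly as much as it overestimates their areas. Uniform bounds for the AUC therefore extend to the curve without a new complexity analysis.

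Several questions remain. The first is the best distribution-free remainder in Theorem 8, which we have determined only within a constant factor. Is the worst case a class with a single function? Second, Theorem 11 concerns learners that nearly maximize a penalized AUC. Which iterative procedures, such as boosting with early stopping, obey a similar bound while far from the maximum? Finally, the permutations in Theorem 6 come from determinants of exponential size. An efficient construction might turn an observed underestimate of the curve into a method for finding a function with higher training AUC.

## Appendix A. Proof of Theorem 7

Fix $\zeta\in(0,1)$ and $K>\max(m,n)$. We shall first take $\zeta$ small and then $K$ large.

**Step 1. The pool.** Draw $X_1,\dots,X_K$ from $\mathcal D_{+1}$ and $X'_1,\dots,X'_K$ from $\mathcal D_{-1}$, all independently. For $\omega=(I,J)\in\Omega$, let $S_\omega$ consist of $(X_i)_{i\in I}$ and $(X'_j)_{j\in J}$, listed by increasing index. If $\omega$ is independent of the pool, then $S_\omega$ has the distribution of a training sequence.

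For $f\in\mathcal F$, let $\boldsymbol\pi^f$ assign ranks to the pool's positives in decreasing order of score, and to its negatives in increasing order of score. Break ties by index. For each $\theta$, the positives with $f>\theta$ then occupy an initial segment of ranks, as do the negatives with $f\le\theta$. The counting form of the Gale order gives

$$\boldsymbol\pi^f\omega'\le\boldsymbol\pi^f\omega\quad\Longrightarrow\quad\mathbf p_f^{S_\omega}\preceq\mathbf p_f^{S_{\omega'}} .\tag{5}$$

Call $f$ *regular* if both of its empirical score distribution functions on the pool are uniformly within $\zeta/2$ of the true ones.

**Step 2. From ranks to quantiles.** Independently of the pool, let $Z_1<\dots<Z_K$ and $Z'_1<\dots<Z'_K$ be the order statistics of two independent uniform samples. For $\lambda=(I,J)\in\Omega$, let $Q_\lambda$ consist of

$$U=\{(Z_i+\zeta)\bmod1:i\in I\},\qquad V=\{(1-Z'_j-\zeta)\bmod1:j\in J\}.$$

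Suppose that $\lambda$ is uniform on $\Omega$ and independent of $(Z,Z')$. The selected values then form two independent unordered uniform samples. Rotations and reflections preserve uniformity, so $Q_\lambda$ is a quantile sample.

Let $\mathcal E_\lambda$ be the event that all selected values $Z_i,Z'_j$ are less than $1-\zeta$, and that

$$|Z_k-k/K|\le\zeta/2,\qquad|Z'_k-k/K|\le\zeta/2\qquad\text{for all }k\in[K].$$

For $\lambda$ as above, the union bound and the Glivenko–Cantelli theorem give $\mathbf P\{\mathcal E_\lambda\}\ge1-(m+n)\zeta-o(1)$ as $K\to\infty$.

We claim that on $\mathcal E_\lambda$, for every regular $f$ and every $\omega\in\Omega$,

$$\boldsymbol\pi^f\omega\le\lambda\quad\Longrightarrow\quad\mathbf p_f^{Q_\lambda}\preceq\mathbf p_f^{S_\omega}.\tag{6}$$

Fix $\theta$, and let $k$ be the number of pool positives with $f>\theta$. If $i\in I$ and $Z_i+\zeta<\bar\mu_f(\theta)$, then

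$$i/K\le Z_i+\zeta/2<\bar\mu_f(\theta)-\zeta/2\le k/K .$$

It follows that

$$m\,\bar\mu_f^{Q_\lambda}(\theta)\le|I\cap[k]|\le m\,\bar\mu_f^{S_\omega}(\theta),$$

where the second inequality uses $\boldsymbol\pi^f\omega\le\lambda$.

Next let $k'$ be the number of pool negatives with $f\le\theta$. If $j\in J$ and $1-Z'_j-\zeta\ge\bar\nu_f(\theta)$, then

$$j/K\le Z'_j+\zeta/2\le1-\bar\nu_f(\theta)-\zeta/2\le k'/K .$$

Hence

$$n\big(1-\bar\nu_f^{Q_\lambda}(\theta)\big)\le|J\cap[k']|\le n\big(1-\bar\nu_f^{S_\omega}(\theta)\big).$$

This proves (6).

**Step 3. Proof of Part 1.** Given the pool, assign to each $\omega\in\Omega$ the ordering $\boldsymbol\pi^f$ with $f=f_{S_\omega}$, and obtain $\tau,\kappa$ from Theorem 6 (Part 1). There are finitely many possible assignments of orderings. Fixing one output for each makes $\tau,\kappa$ measurable functions of the pool.

Draw $\omega$ uniformly from $\Omega$, independently of everything else, and set

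$$S=S_\omega,\qquad S'=S_{\tau(\omega)},\qquad Q=Q_{\kappa(\omega)} .$$

Conditionally on the pool and $(Z,Z')$, each of $\omega$, $\tau(\omega)$ and $\kappa(\omega)$ is uniform. Each is therefore independent of the pool and $(Z,Z')$, so $S$, $S'$ and $Q$ have the required distributions.

Conditionally on $\omega$ and $S$, the function $f_S$ is fixed, and the remaining pool instances are independent draws from their respective distributions. Removing $S$ changes the pool's empirical distribution functions by at most $\max(m,n)/K$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $f_S$ is therefore regular with probability $1-o(1)$ as $K\to\infty$.

For $f=f_S$, Theorem 6 gives $\boldsymbol\pi^f\tau(\omega)\le\boldsymbol\pi^f\omega$ and $\boldsymbol\pi^f\tau(\omega)\le\kappa(\omega)$. By (5), $\mathbf p_f^S\preceq\mathbf p_f^{S'}$ always holds. By (6), $\mathbf p_f^Q\preceq\mathbf p_f^{S'}$ holds whenever $f$ is regular and $\mathcal E_{\kappa(\omega)}$ occurs. The failure probability is at most $(m+n)\zeta+o(1)$, which is below $\eta$ for suitable $\zeta$ and $K$.

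**Step 4. Proof of Part 2.** Given the pool and $(Z,Z')$, assign to each $\lambda\in\Omega$ the ordering $\boldsymbol\pi^f$ with $f=f_{Q_\lambda}$. Obtain $\sigma$ from Theorem 6 (Part 2), measurably as before. Draw $\lambda$ uniformly and independently, and set

$$Q=Q_\lambda,\qquad S=S_{\sigma(\lambda)} .$$

As in Step 3, these have the required distributions. The function $f=f_Q$ is independent of the pool, so it is regular with probability $1-o(1)$. Since $\boldsymbol\pi^f\sigma(\lambda)\le\lambda$, implication (6) gives $\mathbf p_f^Q\preceq\mathbf p_f^S$ except with probability $(m+n)\zeta+o(1)$. Choosing $\zeta$ and $K$ as in Step 3 completes the proof. ■
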